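# The minimax trade-off between treatment and outcome model errors for a probit treatment model with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a doubly robust estimator is usually bounded by the product of the errors of its treatment and outcome models. We determine what replaces this product when the treatment model is a probit regression. We consider $p\to\infty$ Gaussian covariates with unknown covariance, $p=o(n)$, a linear predictor with variance in a compact subinterval of $(0,1/2)$, and bounded outcomes. The outcome regression is known only to lie within $\eta_y\gg n^{-1/2}$ of a given fit, which for the lower bound stays away from the ends of the outcome range. Let $\eta_t^2=p/(nI_*)$, where $I_*$ is the smallest Fisher information per coefficient. We show that: 1) the minimax error for the average treatment effect is of order
$$n^{-1/2}+\eta_y\exp\Big\{-(b+o(1))\sqrt{\log(n\eta_y^2)}\big/\eta_t\Big\},$$
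where $b=2.816\ldots$ is the distance from the real axis to the nearest complex zero of the normal distribution function; 2) root-$n$ estimation therefore has a sharp threshold at $\eta_t^2\log(n\eta_y^2)=4b^2$; 3) below the threshold an explicit estimator is semiparametrically efficient, provided that $\eta_y\to0$. The results extend to a class of meromorphic links, including links that satisfy strict positivity.

## 1 Introduction

To estimate the effect of a treatment ($T$) on an outcome ($Y$) from observational data, analysts commonly model both variables given covariates ($X$) and combine the two fits. Antonelli & Dominici (2018) do so with Bayesian high-dimensional models, and fit binary treatments by probit regression. Their main theorem states that treatment and outcome models contracting at rates $\eta_t$ and $\eta_y$ give the rate $\max(n^{-1/2},\eta_t\eta_y)$ for the treatment effect. This bound makes no use of the link function. In this paper we ask how the two rates should combine once one has committed to that link.

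The product also governs frequentist doubly robust estimators (Farrell, 2015; Chernozhukov *et al.*, 2018). It is minimax when nothing is known about the two nuisance functions beyond their distance from given fits (Balakrishnan *et al.*, 2023; Jin & Syrgkanis, 2024). Additional structure can help. Higher-order corrections remove the part of the product that lies in a linear working space (Robins *et al.*, 2008; Chernozhukov & Shi, 2026). Wang & Shah (2020) allow arbitrary outcome regressions under a sparse logistic treatment model. Closest to our question, Su *et al.* (2023) obtain root-$n$ estimation with a dense logistic model, sub-Gaussian covariates and no outcome model for $p$ up to about $n^{2/3}$, and they pose the optimal dimension as an open problem. For Gaussian covariates with $p$ proportional to $n$, Jiang *et al.* (2022), Celentano & Wainwright (2023) and Chen *et al.* (2024) obtain positive results when the outcome also follows a linear or generalized linear model.

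We will find the optimal dimension, including its constant, for a probit model with Gaussian covariates, bounded outcomes and $p=o(n)$. We will also find the minimax error beyond that dimension, with the sharp constant in the exponent. Write $N=n\eta_y^2$, and suppose that $N\to\infty$. The product rate is parametric when $\eta_t^2N$ is bounded. The correct boundary is instead
$$\eta_t^2\log N=4b^2 ,$$
where $b$ is determined by the complex zeros of the link. The outcome model thus enters only through a logarithm, and no estimator can remove that logarithm unless more is assumed.

Our estimator treats the fitted linear predictor as a covariate measured with error. Weights corrected for measurement error are due to McCaffrey *et al.* (2013), and the role of analyticity in such corrections goes back to Stefanski (1989). Rates of the form $\exp(-c\sqrt{\log n})$ are familiar from deconvolution of analytic functions (Butucea & Tsybakov, 2008). Koltchinskii & Zhilova (2021) relate smoothness of a functional to the dimension at which it is root-$n$ estimable. Here, however, the measurement error is created by estimation and is shared by all subjects, so a lower bound must rule out every other use of the data. We obtain one from the distance between two posterior draws, a device borrowed from the replica analysis of regression models (Barbier *et al.*, 2019).

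## 2 Deconvolved doubly robust estimator

We observe independent copies $(Y_i,T_i,X_i)$, $i=1,\dots,n$, with $T\in\{0,1\}$ and $Y=Y(T)$. We assume that $(Y(0),Y(1))\perp\!\!\!\perp T\mid X$ and $|Y(t)|\le1$. The estimand is $\Delta=E\{Y(1)-Y(0)\}$.

### 2.1 Modeling framework

The treatment model is
$$X\sim N(0,\Sigma),\qquad e(X)=P(T=1\mid X)=h(\alpha_0+X^\top\alpha), \tag{1}$$
where the link $h$ is known and the positive definite matrix $\Sigma$ is not. With $\tau^2=\alpha^\top\Sigma\alpha$, we require
$$\theta=(\alpha_0,\tau)\in\Theta=[-a_0,a_0]\times[\tau_0,\tau_1],\qquad 0<\tau_0<\tau_1 .$$
For $Z\sim N(0,1)$, define
$$\iota=\frac{h'^2}{h(1-h)},\qquad I(\theta)=E\,\iota(\alpha_0+\tau Z),\qquad I_*=\min_\Theta I,\qquad \eta_t^2=\frac{p}{nI_*}.$$
Thus $\eta_t$ is the worst-case error of an efficiently fitted linear predictor.

Let $m_t(X)=E\{Y(t)\mid X\}$. We are given functions $\bar m_0,\bar m_1$ with values in $[-1,1]$, such as truncated posterior draws from another sample. We assume only that
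$$E\{m_t(X)-\bar m_t(X)\}^2\le\eta_y^2,\qquad t=0,1, \tag{2}$$
for a known $\eta_y\le2$. The choice $\eta_y=2$ leaves the outcome regression unrestricted.

### 2.2 Estimation of the treatment model

Fix a small $\kappa\in(0,1)$. Split the data into $J$ folds of nearly equal size, where $J/(J-2)<1+\kappa$. For each evaluation fold, the cyclically next fold is used for calibration, and the remaining $n_1$ observations are used for training. Define
$$\lambda(\theta)=(\lambda_0(\theta),\lambda_1(\theta))=\big(E\,h(\alpha_0+\tau Z),\ E\,Zh(\alpha_0+\tau Z)\big).$$

1. On the training data, regress $T$ on $(1,X)$ by least squares. Let $\check\beta$ be the slope and RSS the residual sum of squares. Put $\hat\lambda_0=\bar T$ and $\hat\lambda_1^2=\{\bar T(1-\bar T)-\mathrm{RSS}/(n_1-p-1)\}_+$, with $\hat\lambda_1\ge0$. Let $\hat\theta=(\hat\alpha_0,\hat\tau)$ minimize $|\lambda(\theta)-\hat\lambda|$ over $\Theta$.
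2. Starting from $(\hat\alpha_0,\ \hat\tau\check\beta/\lambda_1(\hat\theta))$, take one Newton step for the training log-likelihood of (1). Call the resulting slope $\hat\beta$.
3. On the calibration fold, let $\hat s^2$ be the average of $(X_i^\top\hat\beta)^2$. Let $\hat\rho$ be the average of $T_iX_i^\top\hat\beta$ divided by $\hat s\lambda_1(\hat\theta)$.

The first step is a moment method of the kind studied by Chen *et al.* (2024). The number $\hat\rho$ estimates the correlation between the fitted and true linear predictors.

### 2.3 Estimation of treatment effects

Expand the true weight in orthonormal Hermite polynomials:
$$w_\theta(z)=\frac1{h(\alpha_0+\tau z)}=\sum_{k\ge0}c_k(\theta)H_k(z).$$
Replacing $Z$ by a standard normal variable that has correlation $\rho$ with it shrinks the $k$th term by $\rho^k$ on average. We undo this shrinkage up to a finite degree. Set
$$v=\max\{(1+\kappa)\eta_t^2,\ \kappa/\log N\},\qquad K=\lfloor\hat\tau^2\log N/v\rfloor,$$
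$$W_1(x)=\sum_{k=0}^Kc_k(\hat\theta)\,\hat\rho^{-k}H_k(x^\top\hat\beta/\hat s). \tag{3}$$
Define $W_0$ in the same way from $1/(1-h)$. If any step is undefined or $\hat\rho\le0$, set both weights to zero. For $i$ in the evaluation fold, let
$$\hat\phi_i=\bar m_1(X_i)-\bar m_0(X_i)+T_iW_1(X_i)\{Y_i-\bar m_1(X_i)\}-(1-T_i)W_0(X_i)\{Y_i-\bar m_0(X_i)\}.$$
Our estimator is $\widehat\Delta=n^{-1}\sum_i\hat\phi_i$.

## 3 Minimax rate for treatment effect

### 3.1 Notation and assumptions

*Growth:* $p\to\infty$, $p/n\to0$ and $N=n\eta_y^2\to\infty$.

*Link:* The function $h:\mathbb R\to(0,1)$ satisfies the following conditions.

- We have $h'>0$, and $\psi_1=-(\log h)''$ and $\psi_0=-\{\log(1-h)\}''$ are bounded and uniformly continuous.
- The functions $1/h$ and $1/(1-h)$ extend meromorphically to $\mathbb C$. All their poles are simple, and at least one of them has a pole.
- For some $A\ge0$ with $A\tau_1^2<1/2$, in every horizontal strip both functions have finitely many poles and are $O(e^{Ax^2/2})$ as $x=\operatorname{Re}z\to\pm\infty$.

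Let $b>0$ be the smallest distance from one of these poles to the real axis. Section 5 verifies the assumption for the probit link when $\tau_1^2<1/2$.

Let $\mathcal P_n$ be the set of distributions described in Section 2, including (1) and (2). We measure minimax error by
$$\mathcal R_n=\inf\Big\{r:\ \inf_{\widetilde\Delta}\sup_{P\in\mathcal P_n}P(|\widetilde\Delta-\Delta|>r)\le1/5\Big\},$$
where $\widetilde\Delta$ ranges over all estimators. For $x>0$, write
$$\epsilon_n(x)=n^{-1/2}+\eta_y\exp\{-x\sqrt{\log N}/\eta_t\}.$$

### 3.2 Main result

**Theorem 1:** *Assume the growth and link conditions, and fix $0<b_-<b<b_+$.*

*(a) If $\kappa$ is small enough, then $\widehat\Delta-\Delta=O_P\{\epsilon_n(b_-)\}$ uniformly over $\mathcal P_n$. In particular, $\mathcal R_n\le C\epsilon_n(b_-)$ for large $n$.*

*(b) If $|\bar m_0|,|\bar m_1|\le1/2$, then $\mathcal R_n\ge c\,\epsilon_n(b_+)$ for large $n$. This holds even when $\Sigma$ is known to be the identity and $Y\in\{-1,1\}$.*

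The proofs are in Appendices A and B. To read the result, suppose that both parts apply and that $\eta_t^2\log N\to L_0\in[0,\infty]$. Since $\eta_y=(N/n)^{1/2}$, we obtain three regimes:
$$
\mathcal R_n\asymp n^{-1/2}\ \ \text{if }L_0<4b^2,\qquad
\mathcal R_n=\eta_yN^{-b/\sqrt{L_0}+o(1)}\ \ \text{if }4b^2<L_0<\infty,\qquad
\mathcal R_n=\eta_yN^{-o(1)}\ \ \text{if }L_0=\infty .
$$
In the last two regimes $\sqrt n\,\mathcal R_n\to\infty$.

The following calculation explains the formula, although it is not a proof. An outcome error of size $\eta_y$ that oscillates in the true linear predictor at frequency $\omega$ changes $\Delta$ by about $\eta_ye^{-b\omega}$. Uncertainty about the predictor damps its Kullback–Leibler information to about $Ne^{-\omega^2\eta_t^2}$. It becomes undetectable at $\omega=\sqrt{\log N}/\eta_t$.

The proof of (b) is unchanged if we add independent Gaussian covariates with zero coefficients. The lower bound therefore also holds for $s$-sparse treatment models in any ambient dimension, with $s$ in place of $p$ in the growth condition and in $\eta_t$.

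## 4 Valid inference below the threshold

Let $\phi_i$ be defined as $\hat\phi_i$, but with $m_t$, $1/e$ and $1/(1-e)$ in place of the fitted quantities. Its variance $\sigma_n^2$ is the efficiency bound of Hahn (1998). Let $\hat\sigma^2$ be the sample variance of the $\hat\phi_i$.

**Theorem 2:** *Assume the growth and link conditions, $\eta_y\to0$, and $\limsup\eta_t^2\log N<4b^2$. If $\kappa$ is small enough, then uniformly over $\mathcal P_n$,*
$$\widehat\Delta=\frac1n\sum_{i=1}^n\phi_i+o_P(n^{-1/2}),\qquad\hat\sigma^2=\sigma_n^2+o_P(1).$$
*Hence $\sqrt n(\widehat\Delta-\Delta)/\hat\sigma\to N(0,1)$ in distribution whenever $\sigma_n$ is bounded away from zero.*

The outcome fit may converge arbitrarily slowly. It can also be learned from the same data, by reserving one more fold for it and taking $J/(J-3)<1+\kappa$. If (2) then holds with probability tending to one, the upper-bound proofs apply conditionally on that fold.

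## 5 Illustration for two links

For the probit link $h=\Phi$, the functions $\psi_0,\psi_1$ are continuous and have finite limits at $\pm\infty$. The zeros of the entire function $\Phi$ are simple, because its derivative $\varphi$ has none. Within any horizontal strip, $\Phi(z)\to1$ on the right and $\Phi(z)\sim-\varphi(z)/z$ on the left. Any $A>1$ is therefore admissible, and the link condition holds when $\tau_1^2<1/2$. The zeros closest to the real axis are approximately $1.9160\pm2.8164i$ (Fettis *et al.*, 1973), so $4b^2\approx31.7$.

For example, suppose that $\eta_y=n^{-1/6}$. The product $\eta_t\eta_y$ is negligible only when $p=o(n^{1/3})$. Theorem 2 gives efficiency for $p\sim c_1n/\log n$ with any $c_1<6b^2I_*$, and Theorem 1(b) rules out root-$n$ estimation when $c_1>6b^2I_*$. With no outcome model and $p\sim c_1n/\log n$,
$$\mathcal R_n=n^{-\min\{1/2,\ b\sqrt{I_*/c_1}\}+o(1)} .$$

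The barrier is not caused by extreme propensity scores. For $0<\delta_0<1/2$, the link $h(u)=\delta_0+(1-2\delta_0)/(1+e^{-u})$ satisfies strict positivity. Its reciprocal has poles at $\log\{\delta_0/(1-\delta_0)\}+(2k+1)\pi i$. Our results hold for it with $A=0$, $b=\pi$ and any $\tau_1$.

## 6 Discussion

For a probit treatment model with Gaussian covariates, we have replaced the product rate by a trade-off that is sharp in its exponent. The optimal dimension depends on the link through only two numbers, its Fisher information and the height of its nearest complex zero.

There are several limitations. Our upper bounds use the Gaussian design and dense linear predictors with $p=o(n)$, so they do not cover sparse additive treatment models. The lower bound uses only (2) about the outcome, and further structure may permit faster rates. The untrimmed logistic link has no relevant poles and falls outside our link condition. We do not determine whether root-$n$ estimation is possible when $L_0=4b^2$. Finally, the constant $4b^2$ is large and the results are asymptotic. We make no claim about finite-sample performance.

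## Appendix A: Proof of the upper bounds

We work along an arbitrary sequence in $\mathcal P_n$, which gives uniformity. Norms of functions are Gaussian $L^2$ norms, and norms of matrices are operator norms.

The weights are invariant under invertible linear transformations of $X$. We may therefore take $\Sigma=\mathrm{Id}$ and $\alpha=(\tau,0,\dots,0)$. Write $Z$ for the first coordinate of $X$, and use $\perp$ for the other coordinates. Put
$$\widetilde X=(1,X),\qquad \gamma=(\alpha_0,\alpha),\qquad \mathcal I=E\{\iota(\widetilde X^\top\gamma)\widetilde X\widetilde X^\top\}.$$
The matrix $\mathcal I$ has a uniformly positive definite $2\times2$ block, and its remaining block is $I(\theta)\mathrm{Id}_{p-1}$. The identity $\iota=h\psi_1+(1-h)\psi_0$ shows that $\iota$ is bounded.

**Lemma 1:** *Let $\ell$ be the negative treatment log-likelihood of $m\in[n/2,n]$ observations. For each $\zeta>0$ there are $r,c>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$,*
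$$\sup_{|\gamma'-\gamma|\le r}\|m^{-1}\nabla^2\ell(\gamma')-\mathcal I\|\le\zeta .$$

*Proof:* We have $\nabla^2\ell(\gamma')=\sum_i\psi_{T_i}(\widetilde X_i^\top\gamma')\widetilde X_i\widetilde X_i^\top$. At $\gamma'=\gamma$, each quadratic form is a sum of independent subexponential variables. Bernstein's inequality and a $1/4$-net of size $9^{p+1}=e^{o(n)}$ give the bound $\zeta/2$ there. They also give $\|\sum_i\widetilde X_i\widetilde X_i^\top\|\le2m$.

On this event, if $|\gamma'-\gamma|\le r$, then at most $2rm$ indices have $|\widetilde X_i^\top(\gamma'-\gamma)|>\sqrt r$. The other indices change $m^{-1}\nabla^2\ell$ by at most twice the modulus of continuity of $\psi_0,\psi_1$ at $\sqrt r$.

For a fixed set $S$ of indices, the Gaussian matrix $X_S$ satisfies $\|X_S\|\le\sqrt{|S|}+\sqrt p+t$ with probability at least $1-e^{-t^2/2}$. There are at most $\exp\{2rm\log(e/2r)\}$ sets of size at most $2rm$. Taking $t^2=8rm\log(e/2r)$ shows that the exceptional indices contribute at most $Cr\log(1/r)$, uniformly in $\gamma'$. Now choose $r$ small. ∎

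Let $s=|\hat\beta|$, $\rho=\hat\beta_1/s$ and $U=X^\top\hat\beta/s$.

**Lemma 2:** *The quantities $\hat\theta-\theta$, $\log(s/\hat s)$ and $\log(\rho/\hat\rho)$ are $O_P(n^{-1/2})$. Moreover $1-\rho=O_P(p/n)$, and $\hat\tau^2\log\hat\rho^{-2}\le v$ with probability tending to one.*

*Proof:* Condition on the training values of $(T,Z)$. The other $p-1$ columns of the design are independent Gaussian noise. Hence RSS equals the residual sum of squares from regressing $T$ on $(1,Z)$, multiplied by an independent $\mathrm{Beta}\{(n_1-p-1)/2,(p-1)/2\}$ variable. This gives
$$\mathrm{RSS}/(n_1-p-1)=\lambda_0(1-\lambda_0)-\lambda_1^2+O_P(n^{-1/2}).$$
As $\lambda_1$ is bounded away from zero, $\hat\lambda-\lambda=O_P(n^{-1/2})$. The Jacobian of $\lambda$ is $E\{h'(\alpha_0+\tau Z)(1,Z)^\top(1,Z)\}$, which is uniformly positive definite on the convex set $\Theta$. Thus $\hat\theta-\theta=O_P(n^{-1/2})$.

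The population least squares slope is $(\lambda_1,0,\dots,0)$. The normalized Gram matrix tends to the identity, and the average of $\widetilde X_i$ times the population residual has mean square $O(p/n)$. So the starting point of the Newton step is within $O_P(\sqrt{p/n})$ of $\gamma$. By Lemma 1 and Taylor's formula, the result of that step is
$$\gamma-(n_1\mathcal I)^{-1}\nabla\ell(\gamma)+o_P(\sqrt{p/n}).$$
Given $(T,Z)$, the $\perp$ coordinates of $\nabla\ell(\gamma)$ are independent centered normal variables with common variance $n_1I(\theta)\{1+o_P(1)\}$. Therefore $\hat\beta_1=\tau+o_P(1)$ and
$$\tau^2(\rho^{-2}-1)=\tau^2|\hat\beta_\perp|^2/\hat\beta_1^2=\{1+o_P(1)\}\,p/\{n_1I(\theta)\}.$$

Given the training data, $EU^2=1$ and $E(TU)=\rho\lambda_1(\theta)$. The claims about $\hat s$ and $\hat\rho$ follow from Chebyshev's inequality. For the last claim, use $\log\rho^{-2}\le\rho^{-2}-1$, $\lim n/n_1<1+\kappa$ and $v\ge c/\log n$. ∎

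The next bound is of the type proved by Hille (1940). We include a proof to obtain uniformity in $\theta$.

**Lemma 3:** *For every $0<b_1<b$ there is a constant $C$ such that, for all $k$ and $\theta,\theta'\in\Theta$,*
$$(1+k)^4c_k(\theta)^2\le Ce^{-2b_1\sqrt k/\tau},\qquad\|w_\theta-w_{\theta'}\|\le C|\theta-\theta'| .$$

*Proof:* Take $b'\in(b_1,b)$, $y=b'/\tau$ and $A'\in(A\tau_1^2,1/2)$. On the strip $|\operatorname{Im}z|\le y$, the function $w_\theta$ is holomorphic and bounded by $Ce^{A'(\operatorname{Re}z)^2/2}$. The generating function of the Hermite polynomials gives
$$G(u):=\int w_\theta(x)\varphi(x-u)\,dx=\sum_kc_k(\theta)u^k/\sqrt{k!}.$$
For $u=u_1+iu_2$, move the contour by $y$ in the direction of the sign of $u_2$. Then
$$|G(u)|\le C\exp\Big\{\frac{A'u_1^2}{2(1-A')}+\frac{(|u_2|-y)^2}2\Big\}\le C'\exp\{|u|^2/2-y|u|\}.$$
The second inequality uses $A'/(1-A')<1$ and $|u|\le|u_1|+|u_2|$. Cauchy's estimate on $|u|=\sqrt k$ and Stirling's formula give $|c_k|\le C(1+k)^{1/4}e^{-y\sqrt k}$, which proves the first claim. Cauchy's estimate for $(1/h)'$ bounds $|\nabla_\theta w_\theta(x)|$ by $Ce^{A'x^2/2}$. This function is square integrable, which proves the second claim. ∎

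**Proof of Theorem 1(a).** It suffices to treat the treated arm and one evaluation fold. Fix $b_1\in(b_-,b)$ and set
$$\Omega=\sqrt{\log N/v},\qquad\mathcal V=\max(1,Ne^{-2b_1\Omega}).$$
Write $\hat w=\sum_{k\le K}c_k(\hat\theta)H_k$ and $\hat f=\sum_{k\le K}c_k(\hat\theta)\hat\rho^{-k}H_k$. Then $W_1=f(U)$, where $f(u)=\hat f(e^tu)$ and $t=\log(s/\hat s)$. Note that $K\le C\log^2n$.

*Size of the weights.* The function $k\mapsto vk/\hat\tau^2-2b_1\sqrt k/\hat\tau$ is convex. On $[0,\hat\tau^2\Omega^2]$ it is therefore at most $\log\mathcal V$. Lemmas 2 and 3 imply, with probability tending to one, that
$$(1+k)^4c_k(\hat\theta)^2\hat\rho^{-2k}\le C\mathcal V\quad(k\le K),\qquad\|\hat w-w_{\hat\theta}\|\le Ce^{-b_1\Omega}. \tag{4}$$
Let $\mathcal N=u\,d/du$, so that $f=e^{t\mathcal N}\hat f$ and
$$\mathcal NH_k=kH_k+\sqrt{k(k-1)}H_{k-2}.$$
On polynomials of degree at most $K$, this operator has norm at most $2K$, and differentiation has norm at most $\sqrt K$. Since $K^{3/2}t=o_P(1)$, (4) gives
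$$\|f-\hat f\|=o_P(\sqrt{\mathcal V}),\qquad\|f\|^2+\|f'\|^2=O_P(\mathcal V). \tag{5}$$

*Conditional mean of the weights.* Let $P_\rho H_k=\rho^kH_k$ and $\mathcal DH_k=kH_k$. Mehler's formula gives $E\{f(U)\mid Z\}=P_\rho f(Z)$, where the fitted quantities are held fixed. With $t'=\log(\rho/\hat\rho)$ and $\mathcal N_\rho=P_\rho\mathcal NP_\rho^{-1}$,
$$P_\rho f=e^{t\mathcal N_\rho}e^{t'\mathcal D}\hat w,\qquad\mathcal N_\rho H_k=kH_k+\rho^{-2}\sqrt{k(k-1)}H_{k-2}.$$
When $\rho\ge1/2$, every polynomial $Q$ of degree at most $K$ satisfies $\|\mathcal N_\rho Q\|\le C\|\mathcal DQ\|\le CK\|Q\|$. Expanding the exponentials yields
$$\|P_\rho f-\hat w\|\le Ce^{CK(|t|+|t'|)}(|t|+|t'|)\|\mathcal D\hat w\|=O_P(n^{-1/2}),$$
because $\|\mathcal D\hat w\|\le C$ by Lemma 3. Combining this with (4) and Lemma 3,
$$\|P_\rho f-w_\theta\|=O_P(n^{-1/2}+e^{-b_1\Omega}). \tag{6}$$

*Bias.* Put $g=m_1-\bar m_1$ and $R=f(U)-P_\rho f(Z)$. Since $e\,w_\theta=1$, the conditional bias is
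$$E\{g(eW_1-1)\}=E\{ge(P_\rho f-w_\theta)\}+E(geR).$$
The first term is at most $\eta_y$ times (6).

For the second term, write $U=\rho Z+\sqrt{1-\rho^2}\,\xi^\top X_\perp$ with $|\xi|=1$. The law of the training and calibration values of $(X,T)$ is invariant under orthogonal transformations of $X_\perp$. Such a transformation rotates $\xi$ and fixes $(f,\rho)$. Hence $\xi$ is uniform on the sphere given $(f,\rho)$. The same symmetry is used by Zhao *et al.* (2022).

As $\xi$ runs through an orthonormal basis of $\mathbb R^{p-1}$, the corresponding functions $R$ are centered and independent given $Z$. They are therefore orthogonal. Apply Bessel's inequality and average over a uniformly random basis. Together with the Gaussian Poincaré inequality, this gives
$$E_\xi\{E(geR)\}^2\le\frac{\|g\|^2\|R\|^2}{p-1}\le\frac{\eta_y^2(1-\rho^2)\|f'\|^2}{p-1}=O_P(\eta_y^2\mathcal V/n).$$
The conditional bias is thus
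$$O_P\big(\eta_y\sqrt{\mathcal V/n}+\eta_ye^{-b_1\Omega}\big). \tag{7}$$

*Conclusion.* By (5) and boundedness of the outcomes, the conditional variance of the fold average is $O_P(\mathcal V/n)$. Since $\sqrt{\mathcal V/n}=\max(n^{-1/2},\eta_ye^{-b_1\Omega})$, the total error is $O_P(n^{-1/2}+\eta_ye^{-b_1\Omega})$.

Choose $\kappa\le4b_1^2$ with $b_1/\sqrt{1+\kappa}\ge b_-$. If $v=\kappa/\log N$, then $\eta_ye^{-b_1\Omega}\le n^{-1/2}$. Otherwise $b_1\Omega\ge b_-\sqrt{\log N}/\eta_t$. In either case the error is $O_P\{\epsilon_n(b_-)\}$. ∎

**Proof of Theorem 2.** Choose $b_1$ close to $b$ and $\kappa$ small, so that $\limsup v\log N<4b_1^2$. Then $Ne^{-2b_1\Omega}\to0$, and $\mathcal V=1$ eventually. By (7), the conditional bias is $o_P(n^{-1/2})$.

The bound (4) now provides a summable majorant, and $\hat\rho\to1$ in probability. Hence $\|\hat f-\hat w\|=o_P(1)$. By (4), (5) and Lemma 3, $\|f-w_\theta\|=o_P(1)$. Also
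$$\|w_\theta(U)-w_\theta(Z)\|^2=2\sum_kc_k(\theta)^2(1-\rho^k)=o_P(1).$$
Therefore $\|W_1-1/e\|=o_P(1)$.

The treated-arm part of $\hat\phi-\phi$ is
$$T(W_1-1/e)(Y-\bar m_1)+(T/e-1)g.$$
Its conditional second moment is at most $C\|W_1-1/e\|^2+CE(g^2/e)$. Since $|g|\le2$, we have $E(g^2/e)\le2\eta_y\|w_\theta\|\to0$. Chebyshev's inequality on each fold gives the expansion of $\widehat\Delta$. Markov's inequality gives $n^{-1}\sum_i(\hat\phi_i-\phi_i)^2=o_P(1)$.

Finally, $E|\phi|^3\le C\{1+Ee^{-2}+E(1-e)^{-2}\}\le C'$. This gives consistency of $\hat\sigma^2$ and Lyapunov's condition. ∎

## Appendix B: Proof of the lower bound

Take $\Sigma=\mathrm{Id}$ and outcomes in $\{-1,1\}$. After exchanging the arms if necessary, $1/h$ has a pole at distance $b$ from the real axis. Monotonicity of $h$ is not used below.

We will compare two mixtures $Q_0,Q_1$ of $n$-sample laws from $\mathcal P_n$. Both have $m_0=\bar m_0$. Under $Q_0$ we take $m_1=\bar m_1$, and under $Q_1$ we take $m_1=\bar m_1+g$. Suppose that $\mathrm{KL}(Q_1\|Q_0)\le1/2$ and that $Eg(X)\ge G_0$ for every component of $Q_1$. Then $\mathcal R_n\ge G_0/2$, since a smaller radius would give a test forcing the total variation distance to be at least $3/5$, contrary to Pinsker's inequality.

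The divergence between sign variables with means $m+g$ and $m$ is at most $g^2/(1-m^2)$. This is at most $4g^2/3$ when $|m|\le1/2$. Taking $g\equiv n^{-1/2}/2$ and a fixed treatment model thus gives $\mathcal R_n\ge n^{-1/2}/4$. This proves the result when $\eta_t^2\log N\le4b_+^2$. From now on we assume that
$$\eta_t^2\log N>4b_+^2. \tag{8}$$
In particular, $p\ge cn/\log n$.

**Step 1: The mixtures.** Fix $\kappa\in(0,1/4)$ such that $b_2=b/\sqrt{1-4\kappa}<b_+$. Choose $\theta\in\Theta$ with $\tau_0<\tau<\tau_1$ and $I(\theta)\le(1+\kappa/4)I_*$. Because $\psi_1$ is bounded, there are $B>0$ and $c_0\in(0,1)$ such that
$$h(\alpha_0+u)\ge c_0e^{-Bu^2}\qquad\text{for all }u .$$
Let $d=p-1$, and let $r\in(0,\tau)$ be a small constant satisfying $16Br^2\le\kappa$ and $16B\tau_1r\le1/2$. One further smallness condition on $r$ will be imposed in Step 4. Put
$$\alpha=(\sqrt{\tau^2-r^2},\delta),\qquad\pi_0=N(0,r^2\mathrm{Id}_d/d),\qquad\mathcal G=\{\delta:\ ||\delta|^2-r^2|\le r^2d^{-1/2}\log n\}.$$
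The chi-squared tail bound gives $\pi_0(\mathcal G^c)\le2e^{-(\log n)^2/8}$. Under both mixtures, draw $\delta$ from $\pi_0(\cdot\mid\mathcal G)$. For large $n$, every such $\delta$ has $|\delta|\le2r$ and $(\alpha_0,|\alpha|)\in\Theta$.

Under $Q_1$, with $u=x^\top\alpha$ and $a=\eta_y\eta_t^4$, set
$$g_\alpha(x)=a\,\frac{c_0e^{-Bu^2}}{h(\alpha_0+u)}\cos(\omega u+\vartheta).$$
Since $|g_\alpha|\le a$, these distributions belong to $\mathcal P_n$ for large $n$. The frequency $\omega$ and the phase $\vartheta$ are chosen next.

**Step 2: Separation of the estimands.** Let $\varphi_\tau$ be the $N(0,\tau^2)$ density, and let
$$F(u)=c_0e^{-Bu^2}\varphi_\tau(u)/h(\alpha_0+u).$$
This function has Gaussian decay in horizontal strips. Let $x_j+ib$ be its finitely many poles at height $b$. Shifting the contour just past them gives, for some $b'>b$ and nonzero constants $R_j$,
$$\widehat F(\omega):=\int e^{i\omega u}F(u)\,du=e^{-b\omega}\sum_jR_je^{i\omega x_j}+O(e^{-b'\omega}).$$
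There is a constant $\ell_0$ such that the mean square of the trigonometric sum over any interval of length $\ell_0$ is at least $\frac12\sum_j|R_j|^2$. Put
$$\omega_n=\frac{\sqrt{\log N}}{\eta_t\sqrt{1-4\kappa}}.$$
We can then choose $\omega\in[\omega_n,\omega_n+\ell_0]$ with $|\widehat F(\omega)|\ge ce^{-b\omega_n}$. Choose $\vartheta$ so that $e^{i\vartheta}\widehat F(\omega)$ is positive.

On $\mathcal G$, the densities $\varphi_{|\alpha|}$ and $\varphi_\tau$ differ by $O(d^{-1/2}\log n)$ in $L^1$. Hence
$$Eg_\alpha(X)\ge a\big(ce^{-b\omega_n}-Cd^{-1/2}\log n\big).$$
By (8), $e^{-b\omega_n}\ge N^{-b_2/(2b_+)}$. Since $N\le4n$ and $b_2<b_+$, this dominates the second term. Moreover $\eta_t^4e^{(b_+-b_2)/\eta_t}\to\infty$. For large $n$ and every $\delta\in\mathcal G$, we conclude that
$$Eg_\alpha(X)\ge\eta_y\exp\{-b_+\sqrt{\log N}/\eta_t\}. \tag{9}$$
It remains to show that $\mathrm{KL}(Q_1\|Q_0)\to0$.

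**Step 3: Reduction to posterior draws.** The covariates and treatments have the same joint law under both mixtures. Reveal all of them first, and then reveal the outcomes in order.

Let $\langle\cdot\rangle_k$ denote posterior expectation under $Q_1$ given $(X_i,T_i)_{i\ne k}$ and $Y_1,\dots,Y_{k-1}$. The vector $X_k$ is independent of these data and of $\alpha$. Write $h_k=h(\alpha_0+X_k^\top\alpha)$ and $g_k=g_\alpha(X_k)$.

Given these data and $X_k$, the event $T_k=1$ has probability $\langle h_k\rangle_k$. On that event, the predictive means of $Y_k$ under the two mixtures differ by $\langle h_kg_k\rangle_k/\langle h_k\rangle_k$. When $T_k=0$, they agree. The chain rule and Jensen's inequality give
$$\mathrm{KL}(Q_1\|Q_0)\le\frac43\sum_kE\frac{\langle h_kg_k\rangle_k^2}{\langle h_k\rangle_k}\le\frac43\sum_kE\big\{\langle h_kg_k\rangle_k^2\langle1/h_k\rangle_k\big\}.$$
Let $\alpha^1,\alpha^2,\alpha^3$ be independent draws from this posterior, and put $u_j=X_k^\top\alpha^j$. Bounding a real part by a modulus, the $k$th expectation is at most
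$$a^2E\big\langle E_{X_k}\exp\{i\omega(u_1-u_2)-Bu_1^2-Bu_2^2+Bu_3^2\}\big\rangle_k .$$

Set $D=\alpha^1-\alpha^2$ and $M=2B(\alpha^1\alpha^{1\top}+\alpha^2\alpha^{2\top}-\alpha^3\alpha^{3\top})$. The matrix $M$ has at most one negative eigenvalue. That eigenvalue is at least $-2B\|\alpha^1\alpha^{1\top}-\alpha^3\alpha^{3\top}\|\ge-16B\tau_1r\ge-1/2$. The Gaussian integral therefore converges absolutely and equals
$$\det(\mathrm{Id}+M)^{-1/2}\exp\{-\omega^2D^\top(\mathrm{Id}+M)^{-1}D/2\}.$$
The determinant factor is at most $\sqrt2$. The first coordinate of $D$ is zero, so $|D^\top\alpha^j|\le2r|D|$ and $D^\top MD\le\kappa|D|^2$. The Cauchy–Schwarz inequality then gives $D^\top(\mathrm{Id}+M)^{-1}D\ge|D|^2/(1+\kappa)$. Consequently,
$$\mathrm{KL}(Q_1\|Q_0)\le2na^2\max_kE\Big\langle\exp\Big\{-\frac{\omega^2|D|^2}{2(1+\kappa)}\Big\}\Big\rangle_k. \tag{10}$$

**Step 4: Two posterior draws are far apart.** Let $L=(1+\kappa)nI_*$. We claim that, uniformly in $k$,
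$$E\big\langle1\{|D|^2\le2(1-\kappa)d/L\}\big\rangle_k=o(1/n). \tag{11}$$
Let $\mu\propto e^{-V(\delta)}d\delta$ be the posterior based only on $(X_i,T_i)_{i\ne k}$ and the unconditioned prior $\pi_0$. We compare $\langle\cdot\rangle_k$ with $\mu$, bound the curvature of $V$, and then use a dilation.

First, under the prior $\pi_0$ we have $E\mu(\mathcal G^c)=\pi_0(\mathcal G^c)$. Markov's inequality therefore gives
$$Q_1\{\mu(\mathcal G)<1/2\}\le2\pi_0(\mathcal G^c)/\pi_0(\mathcal G)=o(1/n).$$
Each outcome multiplies the likelihood by a factor in $[1-2a,1+2a]$ relative to $Q_0$. On the event $\mu(\mathcal G)\ge1/2$, the posterior $\langle\cdot\rangle_k$ thus has density at most $2e^{5na}1_{\mathcal G}$ with respect to $\mu$. Note that $na=o(d)$.

Second, consider any true value $\alpha$ with $\delta\in\mathcal G$. A unit vector $z$ whose first coordinate is zero has $|z^\top\alpha|\le2r$. Decomposing $z$ along $\alpha$ gives
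$$E\{\iota(\alpha_0+X^\top\alpha)(z^\top X)^2\}\le I(\theta)+Cr^2+o(1).$$
The ball $\{|\delta'|\le4r\}$ lies within $6r$ of the true $\delta$, and the prior contributes $d/r^2=o(n)$ to the Hessian. By Lemma 1, if $r$ is small enough, then
$$\nabla^2V\preceq L\,\mathrm{Id}_d\quad\text{on this ball} \tag{12}$$
with $Q_1$-probability at least $1-e^{-cn}$.

Third, let $\mathcal E$ be the set of pairs in $\mathcal G^2$ whose difference $D$ satisfies $|D|^2\le2(1-\kappa)d/L$. Let $\bar\delta$ denote the midpoint of such a pair. For large $n$ we have $|D|\le r$, so $\bar\delta\pm tD/2$ lies in the ball of (12) for $0\le t\le2$. The function
$$t\mapsto V(\bar\delta+tD/2)+V(\bar\delta-tD/2)$$
has derivative zero at $t=0$ and second derivative at most $L|D|^2/2$. Between $t=1$ and $t=t_0:=(1-\kappa)^{-1/2}$, it therefore increases by at most
$$L|D|^2(t_0^2-1)/4\le\kappa d/2 .$$
The map $(\bar\delta,D)\mapsto(\bar\delta,t_0D)$ is injective and has Jacobian $t_0^d$. The image of $\mathcal E$ has $\mu^{\otimes2}$-probability at most one, so
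$$\mu^{\otimes2}(\mathcal E)\le t_0^{-d}e^{\kappa d/2}=\{(1-\kappa)e^\kappa\}^{d/2}\le e^{-\kappa^2d/4}.$$
Combining the three observations bounds the left side of (11) by $4e^{10na-\kappa^2d/4}+o(1/n)$. Since $na=o(d)$ and $d\ge cn/\log n$, this proves (11).

**Step 5: Conclusion.** For large $n$,
$$\frac{(1-\kappa)d}{(1+\kappa)L}\ge(1-4\kappa)\eta_t^2 .$$
Using $\omega\ge\omega_n$ and (11) in (10), together with $na^2=N\eta_t^8$ and $N\le4n$, we obtain
$$\mathrm{KL}(Q_1\|Q_0)\le2N\eta_t^8\{N^{-1}+o(1/n)\}\longrightarrow0 .$$
By (9), $\mathcal R_n\ge\frac12\eta_y\exp\{-b_+\sqrt{\log N}/\eta_t\}$ for large $n$. Together with $\mathcal R_n\ge n^{-1/2}/4$, this proves Theorem 1(b). ∎
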